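# Exponentially small breathers at the merging of pulses in delayed neural-field equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic delays can make the stationary states of a neural field oscillate. Faye and Touboul found that the delay needed to destabilize a newborn pulse tends to zero in dimension one, but not in higher dimensions. We ask what happens when two pulses merge. For a Heaviside firing rate and a locally inhibitory difference of Gaussians, we show that in the plane every positive delay causes a linear instability close enough to a nondegenerate merging, whatever the propagation speed. For a constant delay $\tau\to0$, under a spectral condition, we construct a stable breather whose amplitude is proportional to $\exp(-\pi/2\kappa\tau)$, with $\kappa$ explicit. We obtain the exact prefactor and a parameter-free bifurcation diagram with a bistable region. If the kernel has a nonpositive Fourier transform, the spectral condition is automatic and, to leading order, no solution sustains a larger oscillation. For these kernels, global stability holds up to a locally uniform positive delay at all other nondegenerate transitions in dimension $d\ge2$.

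**Key words.** Neural fields, delays, merging pulses, breathers, exponential asymptotics.

**AMS subject classifications.** 92C20, 35R09, 34K13.

## 1. Introduction

A localized stimulus evokes a localized patch of cortical activity. As the stimulus varies, such patches appear, grow and fuse. The neural field equations of Wilson and Cowan [15] and Amari [1] describe this activity at the level of populations. With a Heaviside firing rate, the patches are the components of the set where the activity exceeds a threshold, and the dynamics can be studied through their boundaries [3, 10]. Stimulus-locked pulses can turn into breathers under the effect of adaptation [5] or of transmission delays [4].

The delay that a state tolerates depends on its feedback gain. For symmetric networks with smooth firing rates, convergence is guaranteed below a delay inversely proportional to the slope of the firing rate [9, 16]. A local bifurcation theory is also available for smooth delayed fields [6, 13]. Neither applies to the Heaviside function. In that case Faye and Touboul [4] computed Hopf curves for radial pulses and planar fronts. They noticed that the critical delay vanishes at the birth of a one-dimensional pulse and stays positive in higher dimensions, and they concluded that sensitivity to arbitrarily small delays is a feature of dimension one. More recently, Parks and Kilpatrick [11, 12] derived delayed interface equations for bumps on a ring. All these Heaviside stability analyses require the activity to cross the threshold transversally.

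Birth is only one of the ways in which transversality fails. Two patches merge when a saddle of the activity crosses the threshold. To our knowledge, the effect of a delay on this transition has not been considered. Does it tolerate a small delay, and if not, how large is the resulting oscillation?

The gain of a Heaviside field is the density of the values of its profile at threshold. At a planar saddle this density diverges logarithmically, as in van Hove's theory of crystal spectra [14]. We deduce that, under local inhibition, no positive delay is tolerated throughout a planar merging.

Our main result, Theorem 4.2, describes the nonlinear dynamics for a small constant delay $\tau$. It assumes a single nondegenerate saddle at threshold and a spectral condition. Let $\varepsilon$ be the height of the saddle above threshold. There is an explicit scale $a$, proportional to $e^{-\pi/2\kappa\tau}$, such that asymptotically:

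- the stationary state changes stability at $|\varepsilon|=a$;
- a stable breather exists up to $|\varepsilon|=\sqrt2\,a$;
- at $\varepsilon=0$ its amplitude at the saddle is $2\sqrt e\,a$.

For kernels with nonpositive Fourier transform, the spectral condition always holds and the matching upper bound covers all solutions. For the same kernels, we show that planar saddles are the only nondegenerate transitions in dimension $d\geq2$ that are sensitive to arbitrarily small delays.

Section 2 fixes the model. Section 3 deals with the gain, linear instability and delay margins, and section 4 with the breather. Each numbered statement comes at the end of the argument that proves it.

## 2. Delayed Neural Fields: Setting and Notation

As in [4], we consider
$$\partial_tu(x,t)=-u(x,t)+\int_{\mathbb R^d}J(x-y)\,H\big(u(y,t-\tau-|x-y|/c)-\theta\big)\,dy+I(x).\tag{2.1}$$
Here $\theta,\tau>0$, $H$ is the indicator function of $(0,\infty)$, and
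$$J(x)=\frac{w_e}{(\sigma_e\sqrt\pi)^d}e^{-|x|^2/\sigma_e^2}-\frac{w_i}{(\sigma_i\sqrt\pi)^d}e^{-|x|^2/\sigma_i^2}.$$
**We always assume $J(0)<0$. Except in section 3.2, the delay is constant ($c=\infty$).**

We call $J$ *inhibitory* if $\widehat J\le0$. This holds when $0\le w_e\le w_i$ and $\sigma_e\ge\sigma_i$, and $J$ itself may then change sign. Model II and the first planar example of [4] are of this type.

Let $X$ be the space of $C^4$ functions vanishing at infinity together with their derivatives up to order four, with the $C^4$ norm $\|\cdot\|$. We take $I\in X$ and histories in $C([-\tau,0],X)$, and stability refers to this space. The method of steps gives a unique solution for all $t\geq0$.

Every $U\in X$ is stationary for exactly one input, namely $I=U-J*H(U-\theta)$. We therefore use $U$ as the parameter.

For $d=2$, we call $U_0\in X$ a *merging state* if it has exactly one critical point on $\{U_0=\theta\}$ and this point is a nondegenerate saddle. We place the saddle at the origin. Any $u$ close to $U_0$ in $C^4_b$ has a unique critical point $x(u)$ near $0$. Set
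$$b(u)=u(x(u))-\theta,\qquad \rho(u)=2\,|\det D^2u(x(u))|^{-1/2}.$$
By the implicit function theorem, $x$, $b$ and $\rho$ are $C^1$ functions of $u$, and $Db(u)w=w(x(u))$. Stationary states $U$ near $U_0$ will be translated so that $x(U)=0$, and we write
$$\varepsilon=b(U),\qquad\kappa=\rho(U)\,|J(0)|,\qquad j=J/J(0).$$

For example, take a sum of two Gaussians $e^{-|x\pm x_0|^2/\sigma^2}$ with $2|x_0|^2>\sigma^2$, scaled so that $U_0(0)=\theta$. This is a merging state, with $\kappa=|J(0)|\sigma^2\theta^{-1}(2|x_0|^2/\sigma^2-1)^{-1/2}$. For small $\varepsilon$, the state $U=(1+\varepsilon/\theta)U_0$ has two active patches if $\varepsilon<0$ and one if $\varepsilon>0$.

## 3. Stationary States: Feedback Gain, Linear Instability and Delay Margins

### 3.1. The gain near a saddle

Let $U_0$ be a merging state, and let $u$ be close to it with $b=b(u)\neq0$. The curve $\{u=\theta\}$ is then regular, and we equip it with the measure $dm_u=dl/|\nabla u|$, where $dl$ is arc length. By the coarea formula, the map $u\mapsto J*H(u-\theta)$ is $C^1$ near such a $u$, with derivative
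$$w\mapsto\int J(\cdot-y)w(y)\,dm_u(y).$$
We need the behavior of $m_u$ as $u\to U_0$.

The Morse lemma gives $C^2$ charts $\Phi_u$ on a fixed square $(-\delta_0,\delta_0)^2$, with $\Phi_u(0)=x(u)$ and $u\circ\Phi_u=\theta+b+\xi\eta$. They converge in $C^2$ as $u\to U_0$. Fix a smooth cutoff $\chi$, equal to $1$ near $0$ and supported inside the images of these charts. For $f\in C_b^2$, put
$$\Psi=((\chi f)\circ\Phi_u)\,|\det D\Phi_u|,\qquad\text{so that}\quad 2\Psi(0)=\rho(u)f(x(u)).$$
Splitting the hyperbola $\xi\eta=-b$ at $|\xi|=|\eta|$, we find
$$\begin{aligned}\int\chi f\,dm_u&=\int_{|\xi|>\sqrt{|b|}}\big[\Psi(\xi,-b/\xi)+\Psi(-b/\xi,\xi)\big]\frac{d\xi}{|\xi|}\\&=2\Psi(0)\log\frac{\delta_0^2}{|b|}+\int_{|\xi|<\delta_0}\big[\Psi(\xi,0)+\Psi(0,\xi)-2\Psi(0)\big]\frac{d\xi}{|\xi|}+O\big(\sqrt{|b|}\,\|\Psi\|_{C^1}\big).\end{aligned}$$
On the support of $1-\chi$ the level curves are regular and converge in $C^1$. Hence
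$$\int f\,dm_u=\rho(u)f(x(u))\log\frac1{|b(u)|}+\Lambda_u(f),\qquad\Lambda_u\to\Lambda\ \text{ in }(C^2_b)^*\text{ as }u\to U_0.\tag{3.1}$$
The finite part $\Lambda$ has compact support and depends only on $U_0$ and $\theta$. If $f(0)=0$, the formula above shows that $\Lambda(f)=\int f\,dm_{U_0}$, an absolutely convergent integral.

Define
$$(Lw)(x)=\Lambda\big(J(x-\cdot)w\big),\qquad g(b)=b-b\log|b|,\qquad E(u)=-\rho(u)J(\cdot-x(u)).$$
The operator $L$ is compact on $X$, and $g'(b)=\log(1/|b|)$. Let
$$R(u)=J*H(u-\theta)+g(b(u))E(u).$$
This map is continuous near $U_0$, because the level sets $\{u=\theta\}$ have measure zero. Where $b(u)\ne0$, the logarithms cancel in its derivative:
$$DR(u)w=\Lambda_u\big(J(x-\cdot)w\big)+g(b(u))\,DE(u)w.$$
Thus $DR(u)\to L$ in operator norm as $u\to U_0$.

Now take any segment $(u_\vartheta)_{0\le\vartheta\le1}$ near $U_0$. For a constant $s$ we have $b(u_\vartheta+s)=b(u_\vartheta)+s$. By Sard's theorem, for almost every small $s$ this vanishes at only finitely many $\vartheta$. We integrate $DR$ along the shifted segment and let $s\to0$. This gives the following.

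**Lemma 3.1.** *Near a merging state, $J*H(u-\theta)=-g(b(u))E(u)+R(u)$. The Lipschitz constant of $R-L$ on $\{\|u-U_0\|\le\delta\}$ tends to $0$ with $\delta$.*

### 3.2. Linear stability in the plane

Fix $\tau>0$ and $c\in(0,\infty]$, and let $U\to U_0$ with $\varepsilon\ne0$. As in [4], perturbations $e^{\lambda t}p(x)$ obey the dispersion relation
$$\Delta(\lambda)\,p(x)=\int k_\lambda(x-y)p(y)\,dm_U(y),\qquad\Delta(\lambda)=(\lambda+1)e^{\lambda\tau},\quad k_\lambda(x)=J(x)e^{-\lambda|x|/c}.\tag{3.2}$$
It suffices to solve it among continuous functions on $\{U=\theta\}$.

By (3.1), the total mass $\mathfrak m$ of $m_U$ tends to infinity. The same charts show that $\int|y|\,dm_U$ stays bounded. For $\operatorname{Re}\lambda\ge0$, the kernel $k_\lambda$ has Lipschitz constant $O(1+|\lambda|)$. The right side of (3.2) is therefore $k_\lambda(x)\int p\,dm_U+B_\lambda p$, where
$$\|B_\lambda\|=O(1+|\lambda|),\qquad\int k_\lambda\,dm_U=J(0)\mathfrak m+O(1+|\lambda|).$$

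Since $J(0)<0$, the equation $\Delta(\lambda_0)=J(0)\mathfrak m$ has a root, given by the Lambert function, with $\tau\operatorname{Re}\lambda_0\sim\log\mathfrak m$ and $\tau\operatorname{Im}\lambda_0\to\pi$. On the disc $|\lambda-\lambda_0|\le1/\tau$ we have
$$\Delta(\lambda)=J(0)\mathfrak m\,e^{\tau(\lambda-\lambda_0)}(1+o(1)),\qquad\|B_\lambda\|=O(\log\mathfrak m).$$
So $p_\lambda=(\Delta(\lambda)-B_\lambda)^{-1}k_\lambda$ is analytic on this disc, and
$$\int p_\lambda\,dm_U=e^{-\tau(\lambda-\lambda_0)}+o(1)$$
uniformly. By Rouché's theorem this integral equals $1$ at some point of the disc. At that point $p_\lambda$ solves (3.2).

**Proposition 3.2.** *Let $U_0$ be a merging state, $\tau>0$ and $0<c\le\infty$. Every stationary state sufficiently close to $U_0$ with $\varepsilon\ne0$ has a nonreal eigenvalue with positive real part.*

### 3.3. Delay margins in general dimensions

We return to $c=\infty$, let $d$ be arbitrary, and suppose that $J$ is inhibitory. Set $K=-J$, and let $\mathcal H$ be the Hilbert space with norm
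$$\|y\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat y|^2/\widehat K.$$
It embeds in $X$, since $\widehat K$ decays like a Gaussian. Spaces of this kind turn the undelayed equation into a gradient flow [8]. We use a Lyapunov functional in the spirit of [16], with a bound on level sets in place of a bound on the slope of the firing rate.

Assume $|\{U\ge\theta/2\}|\le C_0$. For a solution $u$, put
$$w=u-U,\quad h=H(u-\theta)-H(U-\theta),\quad G=K*h,\quad n=\int|h|,\quad\mathcal D=\int hw.$$
Then $\langle G,y\rangle_{\mathcal H}=\int hy$, and $\|G\|_{\mathcal H}^2=\int h\,K*h\le C\min(n,n^2)$. Since $hw\ge|h|\,|U-\theta|$,
$$n\le|\{|U-\theta|\le s\}|+\mathcal D/s\qquad\text{for all }s>0.$$
The choice $s=\theta/2$ gives
$$n\le C(1+\mathcal D),\qquad\|G\|_{\mathcal H}^2\le C(\mathcal D+\iota),\tag{3.3}$$
with $\iota=1$. Suppose in addition that
$$|\{|U-\theta|\le s\}|\le C_0s\qquad(0<s\le\theta/2).\tag{3.4}$$
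When $\mathcal D\le1$, the choice $s=\theta\sqrt{\mathcal D}/2$ (or $s\to0$ if $\mathcal D=0$) gives $n\le C\sqrt{\mathcal D}$. Under (3.4), therefore, (3.3) holds with $\iota=0$.

Write $w(t)=e^{-t}w(0)+\tilde w(t)$, so that $\tilde w(t)\in\mathcal H$, and set $y(t)=\tilde w(t+\tau)$. For $t\ge0$,
$$y'=-y-G(t),\qquad y(t)=e^{-\tau}\tilde w(t)-\int_{t-\tau}^te^{-(t-s)}G(s)\,ds.$$
Consider
$$\mathcal E=\tfrac12\|y\|_{\mathcal H}^2+\int_{t-\tau}^t(s-t+\tau)\|G(s)\|_{\mathcal H}^2\,ds.$$
Inserting the expression for $y(t)$ in $\langle G,y\rangle_{\mathcal H}$ yields
$$\mathcal E'\le-\|y\|_{\mathcal H}^2-\frac12\int_{t-\tau}^t\|G\|_{\mathcal H}^2+\frac{3\tau}2\|G(t)\|_{\mathcal H}^2-e^{-\tau}\mathcal D+e^{-t}\|w(0)\|_\infty\,n.$$
For $\tau\le1/4$, the first two terms are at most $-2\mathcal E$. For small $\tau$ and large $t$, the term $-e^{-\tau}\mathcal D$ absorbs the multiples of $\mathcal D$ coming from (3.3). Hence
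$$\mathcal E'\le-2\mathcal E+C\tau\iota+Ce^{-t}\|w(0)\|_\infty.$$
It follows that there are $\tau_0,C>0$, depending only on $J$, $\theta$ and $C_0$, such that every solution satisfies
$$\limsup_{t\to\infty}\|u(t)-U\|\le C\sqrt\tau\qquad(\tau\le\tau_0).\tag{3.5}$$
Under (3.4), every solution converges exponentially to $U$.

It remains to see when (3.4) holds. Let $U_0\in X$, and suppose that at each critical point on $\{U_0=\theta\}$ the Hessian is invertible and has two eigenvalues of the same sign. Cover this level set by finitely many charts, with bounds uniform for $U$ near $U_0$. In each chart, $U$ is either a coordinate, or $\pm(\xi_1^2+\xi_2^2)$ plus a function of the remaining coordinates. The values of $\xi_1^2+\xi_2^2$ on a disc are uniformly distributed, so Fubini's theorem gives (3.4) for small $s$. For the other values of $s$, it holds because $\{U\geq\theta/2\}$ lies in a fixed ball.

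**Theorem 3.3.** *Let $d\ge2$, $c=\infty$ and $J$ be inhibitory. Suppose that the critical points of $U_0\in X$ on $\{U_0=\theta\}$ are nondegenerate and, if $d=2$, that none is a saddle. Then there is $\delta>0$ such that, whenever $\tau\le\delta$ and $\|U-U_0\|\le\delta$, every solution converges exponentially to $U$.*

This covers the birth of a planar pulse, which was examined linearly in [4]. It also covers every nondegenerate birth, merging or pinching in dimension $d\ge3$.

## 4. Breathing necks in planar neural fields

Let $U_0$ be a merging state. Put $Pw=w-w(0)j$ and $X_0=\{v\in X:v(0)=0\}$. Perturbations that vanish at the saddle will be governed by the bounded operator $A=PL-1$ on $X_0$. Throughout this section we assume:

**(S)** The spectrum of $A$ lies in $\{\operatorname{Re}\lambda<0\}$.

This condition always holds if $J$ is inhibitory. Indeed, for $v\in X_0$,
$$PLv(x)=-\int\Big[K(x-y)-\frac{K(x)K(y)}{K(0)}\Big]v(y)\,dm_{U_0}(y).$$
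The bracket is a positive semidefinite kernel, being a Schur complement of one. If $PLv=\lambda v$ with $\lambda\ne0$ and $v\ne0$, then $\int|v|^2dm_{U_0}>0$, and integrating against $\bar v\,dm_{U_0}$ gives $\lambda<0$. Since $PL$ is compact, the spectrum of $A$ lies in $(-\infty,-1]$.

### 4.1. The amplitude equation

Set $\omega=\pi/2$ and $\ell=(Lj)(0)=\Lambda(J^2)/J(0)$. The relevant scale is
$$a=\exp\Big[-\frac1\kappa\Big(\frac{\pi}{2\tau}+\frac2\pi+\ell\Big)\Big].\tag{4.1}$$
We work along a sequence of delays and stationary states, with the index omitted, such that
$$\tau\to0,\qquad U\to U_0\text{ in }X,\qquad\mu_\tau:=\varepsilon/a\to\mu\in[-\infty,\infty].\tag{4.2}$$
Let $\kappa_0=\lim\kappa$.

By Lemma 3.1 and the identity $E(U)=\kappa j$, the perturbation $w=u-U$ solves $w'=-w+N(w(t-\tau))$, where
$$N(w)=-g(b(U+w))E(U+w)+\kappa g(\varepsilon)j+R(U+w)-R(U).\tag{4.3}$$
We have $b(U+w)=\varepsilon+w(0)+O(\|w\|^2)$, and $g$ has modulus of continuity $O(s\log(1/s))$. So, as $w\to0$ and $U\to U_0$,
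$$N(w)=-\kappa\big[g(\varepsilon+w(0))-g(\varepsilon)\big]j+Lw+o(\|w\|).$$

Write $w=M(zj+v)$, where $M\to0$ and $z\in\mathbb R$, $v\in X_0$ are bounded. A superscript $-$ denotes evaluation at $t-\tau$. For any reference scale $B>0$, definition (4.1) gives
$$\begin{aligned}z'&=-\frac\beta\tau z^-+p,\qquad v'=-v+PL(v^-+z^-j)+o(1),\qquad\beta=\omega-\kappa\tau\log\frac Ba,\\p&=-z-\frac{z^-}\omega+\kappa\int_0^{z^-}\log\Big|\frac{\varepsilon+M\zeta}B\Big|\,d\zeta+(Lv^-)(0)+o(1).\end{aligned}\tag{4.4}$$

In the fast time $s=t/\tau$, the first equation reads $dz/ds=-\beta z(s-1)+\tau p$. We use two standard facts about its linear part (see [7]).

**(F1)** For $0<\beta<\omega$ it is exponentially stable, and its fundamental solution has $L^1$ norm at most $C/\min(\beta,\omega-\beta)$. Indeed, for $\beta\le1/e$ this solution is positive with integral $1/\beta$. For $1/e\le\beta\le\omega$, the only roots approaching the imaginary axis form a simple pair, which crosses transversally at $\beta=\omega$.

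**(F2)** For $\beta=\omega$, the space of histories splits into a center space spanned by $e^{\pm i\omega s}$ and an exponentially stable complement. The center component at time $s$ is $\sigma\mapsto\operatorname{Re}(\alpha(s)e^{i\omega(s+\sigma)})$, where
$$\alpha(s)=\frac{2e^{-i\omega s}}{1+i\omega}\Big(z(s)-\omega\int_{s-1}^se^{i\omega(s-1-\sigma)}z(\sigma)\,d\sigma\Big),\qquad\frac{d\alpha}{ds}=\frac{2\tau e^{-i\omega s}}{1+i\omega}\,p.\tag{4.5}$$

Take $M=B=a$ and $\mu$ finite. In the manner of [2], substitute $z=\operatorname{Re}(\alpha e^{i\omega s})$ in (4.4) and (4.5), and average over one period with $\alpha$ and $v$ frozen. The means of $2e^{-i\omega s}z$ and $2e^{-i\omega s}z^-$ are $\alpha$ and $-i\alpha$. After an integration by parts, the mean of $2e^{-i\omega s}\int_0^{z^-}\log|\mu+\zeta|\,d\zeta$ is $-i\alpha V(|\alpha|,\mu)$, where
$$V(r,\mu)=\frac2\pi\int_{-1}^1\log|\mu+r\xi|\sqrt{1-\xi^2}\,d\xi$$
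is the logarithmic potential of the semicircle law. In the time $t$, the averaged system is
$$\alpha'=\frac i\omega\alpha-\frac{i\kappa_0}{1+i\omega}V(|\alpha|,\mu)\,\alpha,\qquad v'=Av.\tag{4.6}$$
In particular, $r=|\alpha|$ obeys $r'=-\gamma rV(r,\mu)$, with $\gamma=\omega\kappa_0/(1+\omega^2)$.

For $r\ge|\mu|$, the expansion $\log|\cos\phi-\cos\phi_0|=-\log2-2\sum_{k\ge1}k^{-1}\cos k\phi\cos k\phi_0$ gives
$$V(r,\mu)=\log\frac r2-\frac12+\frac{\mu^2}{r^2}.$$
For $r\le|\mu|$, symmetrizing in $\xi$ shows that $V$ decreases from $V(0,\mu)=\log|\mu|$. Thus $V$ has its minimum $\log(|\mu|/\sqrt2)$ at $r=\sqrt2|\mu|$, and it has a zero exactly when $|\mu|\le\sqrt2$. Its largest zero $r_*(\mu)$ is determined by
$$\mu^2=r_*^2\log\frac{2\sqrt e}{r_*},\qquad2\le r_*\le2\sqrt e.\tag{4.7}$$
For $|\mu|<\sqrt2$ we have $r_*>\sqrt2|\mu|$ and $\partial_rV(r_*,\mu)>0$.

Since $N$ is not Lipschitz, the usual averaging and center manifold theorems do not apply. The next two subsections justify the use of (4.6).

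### 4.2. Size of persistent oscillations

Along (4.2), let $w\ne0$ be solutions defined for all $t\in\mathbb R$, with $M=\sup_t\|w(t)\|\to0$. We claim that
$$|\mu|\le\sqrt2,\qquad\sup_t|w(0,t)|\le(r_*(\mu)+o(1))\,a,\qquad\sup_t\|Pw(t)\|=o(a).\tag{4.8}$$
We may pass to subsequences. If $\max(M,|\varepsilon|)/a\to0$, then $\mu=0$ and the claim is trivial. Two cases remain:

1. This ratio tends to infinity. We then take $B=\max(M,|\varepsilon|)$.
2. It has a finite positive limit. We then take $B=a$.

In both cases $0<\beta\le\omega$, and $\beta/\tau=\kappa\log(1/B)+O(1)\to\infty$. Also, $\max(M,|\varepsilon|)/B$ is bounded above and away from zero. The integral in (4.4) is therefore bounded, and so is $p$.

Integrating the equation for $z$ gives
$$\Big|\int_{t_1}^{t_2}z^-dt\Big|\le C\frac\tau\beta(1+t_2-t_1).$$
Since $v'$ is bounded, $v^-=v+O(\tau)$. By (S),
$$v(t)=\int_{-\infty}^te^{(t-t')A}\big(z^-(t')PLj+o(1)\big)\,dt'.$$
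An integration by parts now shows that $v\to0$ uniformly. As $\sup_t\|zj+v\|=1$, it follows that $\sup|z|\to1/\|j\|$.

In case 1 we also have $(\omega-\beta)/\tau=\kappa\log(B/a)\to\infty$. Then (F1) gives $\sup|z|\le C\tau/\min(\beta,\omega-\beta)\to0$. So this case cannot occur.

In case 2, $\beta=\omega$ and $\mu$ is finite. We may assume $M/a\to\nu$, with $(\nu,\mu)\ne(0,0)$. Translate time so that $|z(0)|\to1/\|j\|$. By (F2), the stable component of the bounded solution $z$ is $O(\tau)$, so
$$z=\operatorname{Re}(\alpha e^{i\omega t/\tau})+O(\tau).$$
By (4.5), $\alpha$ is bounded and uniformly Lipschitz in $t$. Hence $|\alpha|\le\sup|z|+O(\tau)$, and a subsequence of $\alpha$ converges locally uniformly.

As a function of $z^-$, the integral in (4.4) converges uniformly on bounded sets to the continuous function $\int_0^{z^-}\log|\mu+\nu\zeta|\,d\zeta$. On each fast period $\alpha$ varies by $O(\tau)$. We can therefore pass to the limit in the integral form of (4.5). The limit solves the first equation of (4.6), with $V(\nu|\alpha|,\mu)$ in place of $V(|\alpha|,\mu)$.

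The modulus of this limit attains its maximum $1/\|j\|$ at $t=0$, so $V(\nu/\|j\|,\mu)=0$. Since $\sup_t|w(0,t)|/a\to\nu/\|j\|$, this proves (4.8).

We can now drop the assumption $M\to0$. Because $2\sqrt e<4$, there is $\delta>0$ such that $\tau,\|U-U_0\|,M\le\delta$ imply $M\le4\|j\|a$; otherwise a sequence of counterexamples would contradict (4.8). So (4.8) holds for all nonzero solutions on $\mathbb R$ with $M\le\delta$. It holds uniformly, since the solution can be chosen freely for each term of the sequence.

Finally, suppose that a solution stays within $\delta$ of $U$ for all large $t$. Its active sets then lie in a fixed ball, so its orbit is precompact in $X$ and Lipschitz in time. As $N$ is continuous, its time translates accumulate on solutions defined on $\mathbb R$ with $M\le\delta$. We have obtained the following.

**Proposition 4.1.** *Under (S), there is $\delta>0$ with the following property, sufficiently far along any sequence (4.2). Let $u$ be a solution with $\|u(t)-U\|\le\delta$ for all large $t$. If $|\mu|>\sqrt2$, then $u(t)\to U$. If $|\mu|\le\sqrt2$, then, uniformly in $u$,*
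$$\limsup_{t\to\infty}\|u(t)-U\|_\infty\le\big(r_*(\mu)\|j\|_\infty+o(1)\big)a.\tag{4.9}$$

### 4.3. Existence and stability of the breather

To construct a stable orbit we need error estimates *in Lipschitz norm*, meaning the supremum plus the Lipschitz constant. Let $\mu$ be finite, and write $w=aW$ with $W=zj+v$. In the fast time,
$$\frac{dW}{ds}=-\omega z(s-1)j+\tau f,\qquad f(s)=-W(s)+Q_\tau(W(s-1)),\tag{4.10}$$
where $Q_\tau(W)=N(aW)/a+(\omega/\tau)zj$.

On bounded sets, in Lipschitz norm,
$$b_\tau(W):=b(U+aW)/a=\mu_\tau+z+O(a),\qquad E(U+aW)=\kappa j+O(a).$$
Insert the identity $g(ab)=ag(b)+ab\log(1/a)$ in (4.3). By Lemma 3.1, and since $a\log(1/a)\to0$,
$$Q_\tau(W)=-g(b_\tau(W))E(U+aW)+\kappa_0g(\mu)j-(\omega^{-1}+\ell)zj+LW+o(1),\tag{4.11}$$
again in Lipschitz norm. Let $Q_0$ be the limiting expression, whose first term is $-\kappa_0g(\mu+z)j$.

**The unperturbed flow.** Let $\mathcal T(s)$ be the semigroup of (4.10) with $f=0$. By (F2), every history decomposes as
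$$\varphi(\sigma)=\operatorname{Re}(\alpha e^{i\omega\sigma})j+v+\psi(\sigma),\qquad v=P\varphi(0),\quad\sigma\in[-1,0].$$
In these coordinates $\mathcal T(s)(\alpha,v,\psi)=(e^{i\omega s}\alpha,v,\mathcal T(s)\psi)$. The last component decays exponentially. For $s\ge1$ it is also Lipschitz in $s$, with constant $O(\|\psi\|)$.

The history at time $s$ of the solution of (4.10) is $\mathcal T(s)\varphi+\tau\mathcal I(s)f$, where $\mathcal I(s)$ is linear and bounded on $L^2(0,5;X)$. For $s,s'\in[3,5]$,
$$\|(\mathcal I(s)-\mathcal I(s'))f\|\le C\min\big(|s-s'|^{1/2}\|f\|_{L^2},\ |s-s'|\,\|f\|_{L^\infty}\big).\tag{4.12}$$

**Passing through the singularity.** Let $|\mu|<\sqrt2$ and $\varphi_*=(r_*e^{i\omega/2},0,0)$. For a history $\varphi$, let $W$ be the solution of (4.10), and let $f_\tau(\varphi)\in L^2(0,5;X)$ be its forcing term. Let $W^0=z^0j+v^0$ be the unperturbed solution with the same history, and set $f_0(\varphi)=-W^0+Q_0(W^0(\cdot-1))$. We claim that, on a small ball around $\varphi_*$,
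$$f_0\text{ is }C^1,\qquad f_\tau\to f_0\text{ in Lipschitz norm}.\tag{4.13}$$

The maps $Q_\tau$ are uniformly bounded on bounded sets. So $f_\tau$ is bounded in $L^\infty$, and $W=W^0+O(\tau)$ in $C^1([0,5],X)$. Both $b_\tau(W(s))$ and $\mu+z^0(s)$ therefore lie in a small convex neighborhood $\mathcal K$ of
$$\mu+r_*\cos\omega(s+\tfrac12),$$
for the norm of $C[-1,4]\cap C^1[0,4]$.

Because $r_*>\sqrt2|\mu|$, this function has no zero in $[-1,0]$, where histories are merely continuous. Its zeros in $[0,4]$ are simple. Hence $|\{s:|b(s)|\le\eta\}|\le C\eta$ for all $b\in\mathcal K$ and $\eta>0$. It follows that $b\mapsto\log|b|$ is bounded and uniformly continuous from $\mathcal K$, with the supremum norm, into $L^2(-1,4)$.

Now use the identity
$$g(b_1)-g(b_2)=-(b_1-b_2)\int_0^1\log|b_2+\vartheta(b_1-b_2)|\,d\vartheta.\tag{4.14}$$
Together with (4.11), it gives $\|f_\tau(\varphi_1)-f_\tau(\varphi_2)\|_{L^2}\le C\sup_{[-1,5]}\|W_1-W_2\|$. By variation of constants, the map $\varphi\mapsto W-W^0$ is then $O(\tau)$ in Lipschitz norm. Consequently $b_\tau(W)-(\mu+z^0)\to0$ in Lipschitz norm, as a map from histories to $C[-1,4]$. Applying (4.14) once more, with the uniform continuity of $b\mapsto\log|b|$, we obtain both parts of (4.13).

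**The return map.** On the section $\arg\alpha=\omega/2$, use the coordinates $q=(|\alpha|,v)$ and $\psi$. By (4.5), the argument of the $\alpha$-coordinate of the history increases at the rate $\omega+O(\tau)$. By (4.13), the return time is therefore $4+O(\tau)$ in Lipschitz norm. The semigroup $\mathcal T$ conserves $q$. So (4.12) and (4.13) show that the return map has the form
$$\Pi(q,\psi)=\big(q+\tau F(q,\psi)+o(\tau),\ \mathcal T(4)\psi+O(\tau)\big)\tag{4.15}$$
in Lipschitz norm, with $F$ of class $C^1$ and independent of $\tau$. For $\psi=0$, $F$ is the integral over one period computed in section 4.1:
$$F((r,v),0)=4\big(-\gamma rV(r,\mu),\,Av\big).$$

This vanishes at $q_*=(r_*,0)$. By (S) and $\partial_rV(r_*,\mu)>0$, the bounded operator $D_qF(q_*,0)$ has its spectrum in the open left half-plane. Choose equivalent norms $|\cdot|$ in which $\mathcal T(4)$ strictly contracts $\psi$, and in which $1+\tau D_qF(q_*,0)$ has norm at most $1-2c_1\tau$ for some $c_1>0$ and all small $\tau$.

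Near $(q_*,0)$, the differences $(\Delta q,\Delta\psi)$ between two points and $(\Delta q',\Delta\psi')$ between their images then satisfy
$$|\Delta q'|\le(1-c_1\tau)|\Delta q|+C\tau|\Delta\psi|,\qquad|\Delta\psi'|\le C\tau|\Delta q|+c_2|\Delta\psi|,$$
with $c_2<1$. Also $\Pi(q_*,0)=(q_*+o(\tau),O(\tau))$.

Put $\lambda=c_1/(2C)$ and fix a small $\eta>0$. For small $\tau$, the map $\Pi$ preserves the box $\{|q-q_*|\le\eta,\ |\psi|\le\lambda\eta\}$, and contracts it for the distance $|\Delta q|+\lambda|\Delta\psi|$. Since $\eta$ can be taken arbitrarily small, its fixed point tends to $(q_*,0)$.

This fixed point gives a periodic solution. Every history close enough to the fixed point reaches the section close to it after one turn, by continuity of the semiflow. The periodic solution is therefore orbitally asymptotically stable.

**The stationary state.** Let $0<|\mu|<\infty$. Near $\varphi=0$, the function $b_\tau(W)$ stays away from zero, so (4.13) holds there too. The time-$4$ map fixes the origin and has the form (4.15), now with $q=(\alpha,v)$. By (4.6), $D_qF(0,0)$ acts on $v$ as $4A$, and multiplies $\alpha$ by a number with real part $-4\gamma\log|\mu|$.

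If $|\mu|>1$, the same contraction estimate proves asymptotic stability. If $|\mu|<1$, consider the cone $\{|v|\le|\alpha|,\ |\psi|\le\lambda|\alpha|\}$ with $\lambda$ small. For its points in a small ball around $0$, (4.15) gives
$$|\alpha'|\ge(1+c_3\tau)|\alpha|,\qquad|v'|\le|\alpha|,\qquad|\psi'|\le\lambda|\alpha|,$$
with $c_3>0$. Nonzero orbits starting in the cone therefore leave the ball, and $U$ is unstable.

For inhibitory kernels, (3.5) shows that every solution meets the hypothesis of Proposition 4.1 once $\tau$ is small. In that case $\|j\|_\infty=1$, because $K$ is positive definite. We have now proved the main result.

**Theorem 4.2.** *Let $d=2$, $c=\infty$ and $J(0)<0$, and let $U_0$ be a merging state satisfying (S). Define $a$ by (4.1) and $r_*$ by (4.7). Sufficiently far along any sequence with $\tau\to0$, $U\to U_0$ and $\varepsilon/a\to\mu$, the following hold.*

*(i) The state $U$ is unstable if $0<|\mu|<1$, and asymptotically stable if $1<|\mu|<\infty$.*

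*(ii) If $|\mu|<\sqrt2$, there is an orbitally asymptotically stable solution of period $T=4\tau+O(\tau^2)$ such that, in $X$ and uniformly in $t$,*
$$u(x,t)=U(x)+a\Big[r_*(\mu)\cos\Big(\frac{2\pi t}T\Big)\frac{J(x)}{J(0)}+o(1)\Big].$$

*(iii) Solutions that eventually stay within a fixed distance $\delta$ of $U$ converge to $U$ if $|\mu|>\sqrt2$, and satisfy (4.9) otherwise.*

*(iv) If $J$ is inhibitory, then (S) holds automatically and (iii) applies to every solution. In particular, for $U=U_0$ and $\tau\to0$,*
$$\sup_u\ \limsup_{t\to\infty}\|u(t)-U_0\|_\infty\ \sim\ 2\sqrt e\,\exp\Big[-\frac1\kappa\Big(\frac\pi{2\tau}+\frac2\pi+\ell\Big)\Big],\qquad\kappa=\frac{2|J(0)|}{\sqrt{|\det D^2U_0(0)|}},$$
*where the supremum is over all solutions.*

Along the breather, the height of the saddle above threshold is $a(\mu+r_*\cos(2\pi t/T)+o(1))$. Since $r_*>|\mu|$, the neck between the two active sectors opens and closes in every period.

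## 5. Discussion

Sensitivity to arbitrarily small delays extends from the line to the plane, the natural dimension for the cortex. In dimension one it appears at the birth of a pulse [4]. In dimension two it appears when pulses merge, a transition that has no radially symmetric counterpart. For inhibitory kernels and constant delays, it is absent from all nondegenerate transitions in higher dimensions.

The kernel and the input enter the asymptotic bifurcation diagram only through the scale $a$. The exponent of that scale depends on just two local quantities, the self-inhibition $J(0)$ and the Hessian determinant at the saddle. For $1<|\mu|<\sqrt2$, a stable stationary state and a stable breather coexist. The linear stability threshold therefore underestimates the width of the oscillatory window by a factor $\sqrt2$.

Several questions remain open. At finite propagation speed we have proved only the linear instability. We have not shown that typical solutions converge to the stationary state or to the breather. Nor have we constructed the unstable cycle that (4.6) suggests in the bistable region. Finally, a smooth firing rate caps the gain, and we expect the diagram to survive only if the width of the sigmoid is small compared with $a$. The crossover at widths of order $a$ would connect these results with the smooth theory.
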